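# Many Hands Are Not Enough: Learning When to Stop from an Experiment Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir of completed experiments can be used to predict the long-term effect of a new experiment from short-term data. We ask whether it can also teach a platform when to stop the new experiment. Short- and long-term effects may have any joint distribution on a bounded set, and we measure regret against the sequential rule that knows this distribution. If the cutoff is bounded in advance, $n$ historical experiments of bounded size give regret at most $n^{-1/2+o(1)}$. Without such a bound, no polynomial rate is possible. The minimax regret is $\exp\{-\Theta(\log n/\log\log n)\}$, both for prediction and for launch decisions. For launch decisions based on one short-term metric, we find the exact constant in the exponent. We also characterize the reservoirs that escape this barrier: a polynomial rate is attainable if and only if polynomially many experiments have size at least of order $\log n$. Spreading the same number of users unequally across the reservoir restores the rate $n^{-1/2}$.

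## 1 Introduction

Online platforms care about effects that take months to appear, but they act on a few weeks of data. Past long-term experiments can bridge this gap without a surrogacy assumption (Tripuraneni et al., 2024; Bibaut et al., 2024). Hartog et al. (2026) treat the experiments in such a reservoir as draws from a superpopulation and regress long-term on short-term effects. Their theory fixes the short-term cutoff and treats sampling noise as negligible. They leave the choice of the cutoff open.

Once sampling noise is taken into account, the best cutoff depends on the data. An experiment with a clear early signal should end quickly, and an ambiguous one should continue. For a known superpopulation, the optimal rule is classical (Wald and Wolfowitz, 1948; Arrow et al., 1949). A platform must learn it from noisy historical estimates.

Earlier work suggests that this should be easy. Karunamuni (1988) establishes asymptotic optimality of empirical Bayes rules for truncated sequential tests. The closest result is that of You (2026), who learns a one-shot design and a subsequent decision from prior studies. For priors with bounded support he obtains regret $n^{-1/2+\epsilon}$, even when the new experiment is more precise than the old ones. Carroll et al. (2009) and Faridani (2026) also extrapolate across noise levels, and Adusumilli et al. (2026) study empirical Bayes estimation after adaptive sampling. To our knowledge, the minimax cost of learning the stopping rule itself was unknown.

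We show that under the same bounded-support assumption, the stopping rule cannot be learned at any polynomial rate. We then determine the exact rate for launch decisions with one metric, and we identify the reservoirs for which the barrier disappears.

Our statistical reductions use moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2020). Chen et al. (2025) use these tools to show that non-analytic linear functionals of a prior cannot be estimated at polynomial rates. Our functionals are analytic, and they depend on the unknown prior through an optimal stopping problem. The main new step is to control this dependence. We show that an optimal experiment that runs for a long time spends all but boundedly many days deciding between essentially two effect sizes. Each such day certifies that the prior has little mass between them. This leads to a weighted approximation problem, which we solve with logarithmic potentials (Saff and Totik, 1997).

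Section 2 gives the setting and the method. Section 3 states the results. All proofs are in Appendix A.

## 2 Our Method: Reservoir Stopping

### 2.1 Setting

Experiment $i$ has a vector of short-term effects $\theta^{(i)}\in\mathbb R^d$ and a long-term effect $y^{(i)}$. The target experiment is $i=0$.

**Assumption 1.** The pairs $(\theta^{(i)},y^{(i)})$, $0\le i\le n$, are i.i.d. from an unknown law $F$ on $\mathcal S=\{\|\theta\|\le M,\ |y|\le1\}$.

**Assumption 2.** Given the effects, the reservoir consists of independent estimates
$$\widehat{\mathrm{ATE}}{}^{(i)}\sim N\big((\theta^{(i)},y^{(i)}),\Sigma_i\big),\qquad 1\le i\le n.$$
The matrix $\Sigma_i$ is known, and its eigenvalues are within a fixed factor of $1/s_i$. The sizes $s_i$ are deterministic and bounded below by a positive constant. They may depend on $n$.

Errors in the short- and long-term estimates may be correlated. The size $s_i$ measures precision rather than calendar length. A small holdback observed for months may say no more about $\theta$ than a few days at full traffic.

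Each day, at cost $c>0$, the target experiment yields an independent $N(\theta^{(0)},I_d)$ estimate, for example from a fresh cohort of users. A *rule* consists of a stopping time $\sigma\in\{0,1,2,\dots\}$ and an action $a$ taken at time $\sigma$. We consider two objectives.

- **Launch:** $a\in\{0,1\}$, with payoff $ay-c\sigma$.
- **Prediction:** $a\in[-1,1]$, with payoff $2ay-a^2-c\sigma$. Maximizing it is equivalent to minimizing $\mathrm{MSE}+c\,\mathbb E\sigma$.

Let $V(F)$ be the largest expected payoff when $F$ is known. A *method* maps the reservoir to a rule. Its regret is $V(F)$ minus its expected payoff. We write $R_n$ for the minimax regret over all $F$ on $\mathcal S$.

**Assumption 3.** If $(\theta,y)=\pm(Me_1,1)$ with equal probabilities, one day of data is worth strictly more than $c$.

For the launch objective, this says $c<\Phi(M)-1/2$.

Consider a posterior $\pi$ under which $y$ has mean $m$. The value of stopping is $u(\pi)=m_+$ for launch and $u(\pi)=m^2$ for prediction. The value of continuing is $Q(\pi)=\mathbb E\,V(\pi')-c$, where $\pi'$ is the next day's posterior. It is standard that $V=\max(u,Q)$, and that it is optimal to stop as soon as $Q\le u$ (Chow et al., 1971). We call this the *Bayes rule*. Its stopping time under prior $\pi$ is $\sigma_\pi$.

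### 2.2 Reservoir Stopping

Our method estimates $F$ by a weighted version of the denoised method of moments of Wu and Yang (2020). Let $T_j$ denote the Chebyshev polynomials, and put
$$\mathcal P_j=\Big\{y^e\prod_{l=1}^dT_{j_l}(\theta_l/M):\ e\in\{0,1\},\ j_1+\dots+j_d=j\Big\}.$$
For independent $Z_i,Z_i'\sim N(0,\Sigma_i)$, define
$$v_{ij}=\max_{P\in\mathcal P_j}\max_{\tau\in\mathcal S}\mathbb E|P(\tau+Z_i+\mathrm iZ_i')|^2,\qquad N_j=\sum_{i=1}^n v_{ij}^{-1}.$$
Thus $N_j$ is the effective number of experiments for moments of degree $j$.

**Algorithm 1: Reservoir Stopping (RS)**

1. For each $j\ge0$ and $P\in\mathcal P_j$, compute
$$\hat P=N_j^{-1}\sum_iv_{ij}^{-1}\,\mathbb E_{Z_i'}P\big(\widehat{\mathrm{ATE}}{}^{(i)}+\mathrm iZ_i'\big).$$
2. Let $\hat F$ minimize, over laws $F'$ on $\mathcal S$,
$$\mathcal D(F')=\sum_{j\ge0}\frac{N_j}{(1+j)^{d+1}}\sum_{P\in\mathcal P_j}\Big(\int P\,dF'-\hat P\Big)^2.$$
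3. Run the target experiment with the Bayes rule for $\hat F$.

A minimizer exists because $\mathcal D$ is lower semicontinuous on a compact set. The method has no tuning parameter.

### 2.3 Point of comparison: a bounded cutoff

**Proposition 2.1.** *Let Assumptions 1 and 2 hold. Restrict all rules, including the oracle's, to $\sigma\le t_0$ for a fixed $t_0$. Then RS has regret at most $n^{-1/2+o(1)}$, uniformly in $F$.*

This is the analog of the result of You (2026).

## 3 Theory of Reservoir Stopping

Throughout this section, Assumptions 1–3 hold, $d,M,c$ are fixed, and
$$k_n=\frac{\log n}{\log\log n}.$$

### 3.1 The limit of many small experiments

**Theorem 3.1.** *Suppose the sizes $s_i$ are bounded. For either objective there are constants $0<b_1\le b_2<\infty$ such that, for large $n$,*
$$e^{-b_2k_n}\le R_n\le e^{-b_1k_n}.$$
*RS attains the upper bound.*

In particular, $n^\epsilon R_n\to\infty$ for every $\epsilon>0$. The contrast with Proposition 2.1 does not require very long experiments. The rules used in our launch lower bound stop within $O(k_n)$ days, so that bound also holds with a cap $t_0=Ck_n$.

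### 3.2 The exact rate

Take $d=1$ and the launch objective. The exact exponent is expressed through Wald's two-point problems.

A *two-point problem* $\mathfrak p$ consists of two short-term effects $\theta_\pm=\bar\theta\pm\delta\in[-M,M]$, with $\delta>0$, and their long-term effects $y_\pm\in[-1,1]$. Its state is the posterior log-odds divided by $2\delta$. The states at which $Q\ge u$ form a compact, possibly empty, interval $D_{\mathfrak p}$.

Let $e^{-\lambda_{\mathfrak p}}$ be the top eigenvalue of the operator on $L^2(D_{\mathfrak p})$ with kernel $\varphi(x-x')$, where $\varphi$ is the standard normal density. Set $\lambda_{\mathfrak p}=\infty$ if $D_{\mathfrak p}$ has zero length. Thus $\lambda_{\mathfrak p}$ is the exponential rate at which Wald's test terminates when the true effect is $\bar\theta$.

Write $z\in\mathbb C$ as $z=M(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, and put $g(z)=\log|\zeta|$. Let $H_{\mathfrak p}$ be the bounded harmonic function on $\mathbb C\setminus[-M,M]$ with boundary values
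$$\psi_{\mathfrak p}(\theta)=\tfrac12\{\delta^2-(\theta-\bar\theta)^2\}_+.$$
Define
$$\Psi_{\mathfrak p}(z)=\lambda_{\mathfrak p}+\tfrac12\operatorname{Re}(z-\bar\theta)^2+H_{\mathfrak p}(z),\qquad
\Gamma=\inf\{g(z):\ \Psi_{\mathfrak p}(z)<0\text{ for some }\mathfrak p\}.$$
This is a finite-dimensional minimization that depends only on $c$ and $M$.

**Theorem 3.2.** *Let $d=1$, take the launch objective, and suppose the sizes are bounded. Then $0<\Gamma<\infty$ and*
$$R_n=\exp\{-(\Gamma+o(1))\,k_n\}.$$
*RS attains this rate.*

The formula can be read as follows. The reservoir reveals about $k_n$ moments of $F$, so regret depends on how well polynomials of that degree approximate the payoff of a Bayes rule as a function of $\theta$. With a bounded cutoff, this function is entire. For Wald's test, its series over days converges only where $\lambda_{\mathfrak p}+\frac12\operatorname{Re}(z-\bar\theta)^2>0$. The term $H_{\mathfrak p}$ is a correction: running the test for $t$ days is optimal only if the prior mass near $\theta$ is at most about $e^{-t\psi_{\mathfrak p}(\theta)}$, which discounts approximation errors there.

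The constant $\Gamma$ does not depend on the reservoir's covariances. Making every historical experiment ten times larger leaves the leading exponent unchanged.

### 3.3 Benefit of unequal sizes

**Theorem 3.3.** *Take either objective and any $d$.*

*(a) The following are equivalent.*

- *For some $\epsilon>0$, $R_n\le n^{-\epsilon}$ for all large $n$.*
- *For some $\epsilon>0$, $\#\{i:s_i\ge\epsilon\log n\}\ge n^\epsilon$ for all large $n$.*

*In this case RS attains a polynomial rate.*

*(b) Suppose that for every $\epsilon>0$ there is $b>0$ such that, for large $n$,*
$$\#\{i:s_i\ge x\}\ge bne^{-\epsilon x}\qquad\text{for all }0\le x\le\log^2n.$$
*Then RS has regret $O(n^{-1/2})$, uniformly in $F$. For the launch objective, no reservoir of $n$ experiments allows a faster rate.*

The sizes $s_i=\frac s2\sqrt{n/i}$ satisfy (b) and sum to at most $ns$.

### 3.4 Summary of comparisons

All three rows below use a reservoir of total size at most $ns$.

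| Cutoff | Reservoir sizes | Minimax regret |
|---|---|---|
| Bounded in advance | $s_i=s$ | at most $n^{-1/2+o(1)}$ |
| Unrestricted | $s_i=s$ | $n^{-\Theta(1/\log\log n)}$ |
| Unrestricted | $s_i=\frac s2\sqrt{n/i}$ | $O(n^{-1/2})$ |

## 4 Conclusion

A reservoir of equally sized experiments supports nearly parametric learning for any bounded cutoff, but only subpolynomial learning of when to stop. Varying the sizes of the historical experiments removes this barrier without using more users.

Our results are asymptotic and worst-case. They assume Gaussian estimates with known covariances and a short-term effect that is stable across days. The exact constant remains open for several metrics and for the prediction objective. We have not studied how to compute RS efficiently.

## References

Adusumilli, K., Gu, J., and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

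Arrow, K. J., Blackwell, D., and Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica* 17.

Bibaut, A., Kallus, N., and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carroll, R. J., Delaigle, A., and Hall, P. (2009). Nonparametric prediction in measurement error models. *JASA* 104.

Chen, J., Gu, J., and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

Chow, Y. S., Robbins, H., and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin.

Faridani, S. (2026). Testing for underpowered literatures. arXiv:2406.13122.

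Hartog, W., Lei, L., Rahurkar, M., Sahni, N., and Tang, Y. (2026). Many hands make light work: Long-term effect inference for the experiment reservoir. arXiv:2610.36352.

Karunamuni, R. J. (1988). On empirical Bayes testing with sequential components. *Ann. Statist.* 16.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

Tripuraneni, N., et al. (2024). Choosing a proxy metric from past experiments. *KDD*.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* 19.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

You, Z. (2026). Using prior studies to design experiments: An empirical Bayes approach. arXiv:2602.20581.

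## A Proofs

Constants $C$ may change from line to line and never depend on $n$, $k$ or $F$. Laws on $\mathcal S$ carry the weak topology, in which they form a compact set. Let $\mathcal C=\{\pi:Q(\pi)\ge u(\pi)\}$.

We write $\mathbb P_\vartheta$ for the law of the target data at short-term effect $\vartheta$, and $\mathbb P_\pi$ for its mixture over $\pi$. Let $X_t$ be the sum of the first $t$ daily estimates. For a bounded function $\xi$ of the first $t$ days,
$$\mathbb E_z\xi:=\mathbb E_0\big[\xi\,e^{z'X_t-tz'z/2}\big]\ \text{ is entire in }z,\qquad |\mathbb E_z\xi|\le e^{t\|\operatorname{Im}z\|^2/2}\,\mathbb E_{\operatorname{Re}z}|\xi|.\tag{1}$$

### A.1 Three basic lemmas

Let $w_\pi(\theta,y)$ be the expected payoff of the Bayes rule for $\pi$ when the true effect is $(\theta,y)$.

**Lemma A.1.** *Uniformly in $\pi$, the following hold.*

*(a) For $\vartheta$ in any fixed bounded set, $\mathbb P_\vartheta(\sigma_\pi>t)\le Ce^{-t/C}$.*

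*(b) For some $\gamma>0$, $w_\pi=\sum_j\sum_{P\in\mathcal P_j}b_PP$ with $|b_P|\le Ce^{-\gamma j}$.*

*Moreover, $V$ and $Q$ are continuous, so $\mathcal C$ is compact.*

*Proof.* Since $0\le u\le1$, optimality gives $c\,\mathbb E_\pi\sigma_\pi\le1$. Put $B=\lceil2/c\rceil$. Then some $\|\theta\|\le M$ satisfies $\mathbb P_\theta(\sigma_\pi\le B)\ge1/2$. By Cauchy–Schwarz,
$$\mathbb P_\vartheta(\sigma_\pi\le B)\ge\tfrac14e^{-B\|\theta-\vartheta\|^2}.$$
Applying this to the posterior every $B$ days proves (a).

Write $w_\pi=K_0(\theta)+yK_1(\theta)$, and split each $K_e$ over the events $\{\sigma_\pi=t\}$. By (1) and (a), both functions are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-M,M]^d$. Bernstein's bound on Chebyshev coefficients gives (b).

The functions $w_\pi$ are therefore equicontinuous, so $V(\pi)=\sup_{\pi'}\int w_{\pi'}\,d\pi$ is continuous. Continuity of $Q$ follows by dominated convergence. ∎

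Since $\int w_F\,d\hat F\le\int w_{\hat F}\,d\hat F$, the regret of RS is at most
$$\mathbb E\Big|\int w_F\,d(\hat F-F)\Big|+\mathbb E\Big|\int w_{\hat F}\,d(\hat F-F)\Big|.\tag{2}$$

**Lemma A.2.** *We have*
$$\mathbb E\max_{P\in\mathcal P_j}\Big|\int P\,d(\hat F-F)\Big|\le C(1+j)^{(d+1)/2}\min(1,N_j^{-1/2}).$$
*Also, $v_{ij}\le\{C(j+1)\}^{j+1}$. For every $\epsilon>0$ there are $A$ and $C$ such that $v_{ij}\le Ce^{\epsilon j}$ whenever $s_i\ge Aj$.*

*Proof.* The vector $W=Z_i+\mathrm iZ_i'$ is circularly symmetric, so $\mathbb EP(\tau+W)=P(\tau)$. Hence $\hat P$ is unbiased with variance at most $1/N_j$, and $\mathbb E\mathcal D(F)\le C$. The first claim follows from $\mathcal D(\hat F)\le\mathcal D(F)$ and $|P|\le1$ on $\mathcal S$.

For $x\in[-1,1]$ and complex $w$, we have $|T_j(x+w)|\le\exp\{j\operatorname{arccosh}(1+|w|)\}$. Moreover,
$$\operatorname{arccosh}(1+|w|)\le\min\{\log(2+2|w|),\sqrt{2|w|}\}.$$
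The logarithmic bound and Gaussian moments give the second claim. Using $\sqrt{2|w|}\le\epsilon/4+2|w|/\epsilon$ instead gives
$$v_{ij}\le C\exp\{\epsilon j/2+Cj^2/(\epsilon^2s_i)\},$$
which proves the third. ∎

Combining (2) with these lemmas,
$$\text{regret of RS}\le C\sum_{j\ge0}(1+j)^{2d}e^{-\gamma j}\min(1,N_j^{-1/2}).\tag{3}$$

For lower bounds, call $(F_0,\mu)$ a *$k$-pair* if:

- $F_0$ is a law on $\mathcal S$ with an atom whose mass is bounded below independently of $k$;
- $\mu$ is a signed measure with $|\mu|\le F_0$;
- $\mu$ annihilates all polynomials in $(\theta,y)$ of degree less than $k$.

For $0<\alpha\le1$, put
$$\mathrm{gap}(\alpha)=V(F_0+\alpha\mu)+V(F_0-\alpha\mu)-2V(F_0).$$

**Lemma A.3.** *There is $C$ such that if $\alpha^2\sum_i\min\{1,(Cs_i/k)^k\}\le1/8$, then $R_n\ge\mathrm{gap}(\alpha)/4$.*

*Proof.* Under $F_0\pm\alpha\mu$, the $i$th estimate has density $f\pm\alpha q$, where $|q|\le f$. The squared Hellinger distance is at most $2\alpha^2\int q^2/f$, and $\int q^2/f\le1$. Bounding $f$ below by the contribution of the atom $\tau_0$ gives
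$$\int\frac{q^2}f\le C\iint e^{(\tau-\tau_0)'\Sigma_i^{-1}(\tilde\tau-\tau_0)}\,d\mu(\tau)\,d\mu(\tilde\tau)\le C\sum_{j\ge k}\frac{(Cs_i)^j}{j!}.$$
Thus $\int q^2/f\le\min\{1,(Cs_i/k)^k\}$, and the two reservoir laws are within $1/2$ in total variation.

The payoff of a fixed rule is linear in $F$, so its regrets under $F_0\pm\alpha\mu$ sum to at least $\mathrm{gap}(\alpha)$. Integrating this against the minimum of the two reservoir densities proves the claim. ∎

### A.2 Construction of hard pairs

It suffices to construct pairs for $d=1$ and place them on the first coordinate axis. Let $\omega$ be the arcsine law on $[-M,M]$, that is, the law of $M\cos\phi$ for uniform $\phi$.

**Lemma A.4.** *For prediction and all large $k$, there is a $k$-pair with $\mathrm{gap}(\alpha)\ge\alpha^2e^{-Ck}$.*

*Proof.* We may take $k$ even. Let $\pi_*$ be the law in Assumption 3, and set
$$F_0\propto\pi_*+\epsilon_0e^{-kM^2/2}\,\omega\otimes\mathrm{Unif}\{-1,1\},\qquad d\mu=y\,h(\theta)\,dF_0,$$
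where $h(\theta)=T_k(\theta/M)\mathbf 1\{|\theta|<M\}$. This is a $k$-pair.

The laws $F_0\pm\alpha\mu$ have the same $\theta$-marginal. Their posterior means are $m_t\pm\alpha h_t$, where $m_t$ and $h_t$ are the $F_0$-posterior means of $y$ and $h$. Using $\sigma=\sigma_{F_0}$ under both laws gives
$$\mathrm{gap}(\alpha)\ge2\alpha^2\,\mathbb E_{F_0}h_\sigma^2.$$

For $t\le k$ and $|X_t|\le\eta$, the posterior is within $C(\epsilon_0+\eta)$ of $\pi_*$ in total variation. Fix $\epsilon_0$ and $\eta$ so small that $Q>u$ there. Then $E=\{|X_t|\le\eta\text{ for all }t<k\}$ implies $\sigma\ge k$.

Let $\chi$ be the $N(0,1/2)$ density, and put
$$\xi=\mathbf 1_E\,\frac{\chi(X_k)}{C\varphi(X_k-X_{k-1})},$$
with $C$ large enough that $\xi\le1$. Then
$$\mathbb E_\theta\xi=C^{-1}\mathbb P_0(E)\,e^{-(k-1/2)\theta^2/2},\qquad\mathbb P_0(E)\ge e^{-Ck}.$$
With $b=(k-1/2)M^2/4$, the integral and series formulas for the Bessel function give
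$$\Big|\int T_k(\theta/M)e^{-(k-1/2)\theta^2/2}\,d\omega\Big|=e^{-b}I_{k/2}(b)\ge e^{-b}\frac{(b/2)^{k/2}}{(k/2)!}\ge e^{-Ck}.$$
Since $\xi$ is known at time $\sigma$, we get $\mathbb E_{F_0}h_\sigma^2\ge(\mathbb E_{F_0}[h(\theta)\xi])^2\ge e^{-Ck}$. ∎

We record three facts about the launch objective with $d=1$.

**(F1)** If $\pi\in\mathcal C$, then learning $\theta$ exactly is worth at least $c$. So the positive and negative parts of $\mathbb E_\pi[y\mid\theta]$ both have mean at least $c$. In a two-point problem, both atoms then have mass at least $c$. Also, $\delta$ is bounded below, because $\mathcal C$ is compact and contains no law with constant $\theta$. Hence all the sets $D_{\mathfrak p}$ lie in one bounded interval.

**(F2)** In a two-point problem, $Q$ is convex in the weight $p$ of $\theta_+$. The function $u$ is piecewise linear with at most one kink, and $Q-u=-c$ at $p=0,1$. Thus $D_{\mathfrak p}$ is an interval, and $Q>u$ in its interior.

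**(F3)** By (F1), $\inf_{\mathfrak p}\lambda_{\mathfrak p}>0$. Since $\Psi_{\mathfrak p}(z)\ge\lambda_{\mathfrak p}-(\operatorname{Im}z)^2/2$, we have $\Gamma>0$. Assumption 3 gives a problem with $\lambda_{\mathfrak p}<\infty$, so $\Gamma<\infty$.

**Lemma A.5.** *For launch, every $r_0>\Gamma$ and all large $k$, there is a $k$-pair with $\mathrm{gap}(\alpha)\ge\alpha e^{-r_0k}$.*

*Proof.* Choose $\mathfrak p$ such that $\Psi_{\mathfrak p}<0$ somewhere in $\{g<r_0\}$, and drop the subscript. By the three-circles theorem,
$$h(r)=\max_{g(z)=r}\{-\Psi(z)\}$$
is convex, and $h(0)<0$. So we can fix $0<r<r_0$ at which $h$ is differentiable, $h(r)>0$ and $h'(r)>0$.

*Step 1: a prior that is indifferent about experimenting.* For a large integer $t$, let
$$F_0\propto p\,\delta_{(\theta_+,y_+)}+(1-p)\,\delta_{(\theta_-,y_-)}+\epsilon_0\,(e^{-t\psi}\omega)\otimes\delta_0.$$
Call the last term the background. By (F2), there are weights $p_1,p_2\in(0,1)$ at which the two-point problem has $Q>u$ and $Q<u$, respectively. For small $\epsilon_0$, independent of $t$, both inequalities persist with the background. Choose $p$ between them so that $Q(F_0)=u(F_0)$.

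Let $\sigma$ observe one day and then follow the Bayes rule. Both $\sigma$ and immediate stopping are optimal for $F_0$. Put $K(\theta)=\mathbb E_\theta\sigma$. If $\mu$ has total mass zero and is supported on $\{y=0\}$, comparing these two rules gives
$$\mathrm{gap}(\alpha)\ge\alpha c\,\Big|\int K\,d\mu\Big|.\tag{4}$$

*Step 2: the duration of the experiment.* Put $Y_s=X_s-s\bar\theta$. After $s$ days, the atoms have weights proportional to $pe^{\delta Y_s}$ and $(1-p)e^{-\delta Y_s}$. On the same scale, the background has $\omega$-density
$$\epsilon_0\exp\Big[(\theta-\bar\theta)Y_s-(t-s)\psi(\theta)-\tfrac s2\{(\theta-\bar\theta)^2-\delta^2\}_+\Big].$$
If $\sigma>s$, both atoms have posterior mass at least $c$ by (F1). This forces $|Y_s|\le C$, and then $s\le t+C$.

For $s\le t$ and bounded $Y_s$, the background has mass $O(\epsilon_0)$. We take $\epsilon_0$ small enough that the rule continues on a fixed subinterval of $D_{\mathfrak p}$ on all these days. The background mass also tends to zero as $\min(s,t-s)\to\infty$. By (F2), outside boundedly many initial and final days, the continuation set therefore lies between two intervals arbitrarily close to $D_{\mathfrak p}$.

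Under $\mathbb P_{\bar\theta}$, the process $Y_s$ is a standard Gaussian random walk. The top eigenvalue is continuous in the interval, and its eigenfunction is bounded above and away from zero. Hence $q_s=\mathbb P_{\bar\theta}(\sigma>s)$ satisfies, for every $\epsilon>0$,
$$C_\epsilon^{-1}e^{-(\lambda+\epsilon)(s-s')}\le\frac{q_s}{q_{s'}}\le C_\epsilon e^{-(\lambda-\epsilon)(s-s')},\qquad0\le s'\le s\le t.\tag{5}$$

*Step 3: the size of $K$ in the complex plane.* With $w=z-\bar\theta$,
$$K(z)=\sum_{s\le t+C}e^{-sw^2/2}\,\mathbb E_{\bar\theta}[e^{wY_s};\sigma>s].$$
By (5) and $H\ge0$, for each fixed $r'$ near $r$,
$$\max_{g=r'}|K|e^{-tH}\le e^{th(r')+o(t)}.\tag{6}$$

We claim that equality holds at $r'=r$. Write
$$f_t(w):=\frac{K(\bar\theta+w)\,e^{tw^2/2}}{q_t}=\sum_{-C\le l\le t}e^{lw^2/2}\int e^{wx}\,\Pi_{t,l}(dx),$$
where $\Pi_{t,l}(dx)=\mathbb P_{\bar\theta}(Y_{t-l}\in dx,\ \sigma>t-l)/q_t$. These measures have a common compact support and masses at most $C_\epsilon e^{(\lambda+\epsilon)l}$. The measure $\Pi_{t,0}$ has mass one.

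Every sequence $t\to\infty$ thus has a subsequence along which $\Pi_{t,l}\to\Pi_l$ for all $l$. Along it, $f_t$ converges locally uniformly to the corresponding series $f$ on
$$\Omega=\{w:\lambda+\operatorname{Re}w^2/2<0\}.$$

Suppose $f$ vanishes on one of the two components of $\Omega$. By conjugation it vanishes on both. Let $l_0$ be the least index with $\Pi_{l_0}\ne0$. Taking $w=\mathrm ib$ with $|b|\to\infty$ shows that the Fourier transform of $\Pi_{l_0}$ is $O(e^{-b^2/2})$. So $\Pi_{l_0}$ has a real-analytic density with compact support. It must then be zero, a contradiction.

It follows that $\liminf_t\max|f_t|>0$ on every compact arc in $\Omega$. A point $z$ attaining $h(r)>0$ has $z-\bar\theta\in\Omega$, because $H\ge0$. Taking short arcs of $\{g=r\}$ around this point, and using $q_t=e^{-\lambda t+o(t)}$, proves the claim.

*Step 4: the perturbation.* Let $O(\zeta)$ be holomorphic on $\{|\zeta|>1\}\cup\{\infty\}$, with $\log|O(\zeta)|=H(z)$ and $O(\infty)>0$. Expand
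$$K(z)\,O(\zeta)^{-t}=\sum_{j\in\mathbb Z}a_j\zeta^j.$$
The coefficients are real by symmetry.

Fix $0<\epsilon<h'(r)$. Apply Cauchy's estimate and (6) at $r'=r\pm\eta$, for a small $\eta$. This gives
$$\sum_{|j/t-h'(r)|>\epsilon}|a_j|e^{jr}\le e^{t\{h(r)-\eta\epsilon/2\}+o(t)}.$$
By Step 3, some $j$ with $|j/t-h'(r)|\le\epsilon$ therefore satisfies $|a_j|e^{jr}\ge e^{th(r)-o(t)}\ge1$.

Take $t=\lceil k/(h'(r)-\epsilon)\rceil$, so that $k\le j\le(1+O(\epsilon))k$ for large $k$. Let $\mu$ be the image, under $\phi\mapsto(M\cos\phi,0)$, of
$$\frac{\epsilon_0}{1+\epsilon_0}\operatorname{Re}\big\{O(e^{\mathrm i\phi})^{-t}e^{-\mathrm ij\phi}\big\}\frac{d\phi}{2\pi}.$$
Since $|O|=e^{\psi}$ on the unit circle, $|\mu|\le F_0$. Since $O^{-t}$ contains only nonpositive powers of $\zeta$, the measure $\mu$ annihilates polynomials of degree less than $j$. Finally, $\int K\,d\mu=\epsilon_0a_j/(1+\epsilon_0)$. For small $\epsilon$, the lemma follows from (4) and $r<r_0$. ∎

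### A.3 Proofs of Proposition 2.1 and Theorems 3.1 and 3.3

**Proof of Proposition 2.1.** By (1), the payoff of a rule with $\sigma\le t_0$ is entire in $\theta$ and bounded by $Ce^{t_0\|z\|^2/2}$. Bernstein's bound with ellipse parameter $\sqrt j$ shows that its coefficients of degree $j\ge1$ are at most $(C/j)^{j/2}$. Use this in place of $e^{-\gamma j}$ in (3), together with $N_j\ge n\{C(j+1)\}^{-j-1}$. The terms with $j\le2k_n$ sum to at most $C^{k_n}n^{-1/2}$. The remaining terms sum to at most $n^{-1+o(1)}$. ∎

**Proof of Theorem 3.1.** By Lemma A.2, $N_j\ge n^{1/3}$ for $j\le k_n/2$ and large $n$. So (3) gives the upper bound. For the lower bound, take $k=\lceil(1+\epsilon)k_n\rceil$, so that $n(C/k)^k\to0$. Apply Lemma A.3 with $\alpha=1$ to the pair from Lemma A.4 or A.5. ∎

For the launch objective, this argument gives
$$R_n\ge e^{-(\Gamma+o(1))k_n}.\tag{7}$$

**Proof of Theorem 3.3.** By Lemma A.2, there is $A$ such that
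$$N_j\ge C^{-1}e^{-\gamma j/2}\,\#\{i:s_i\ge Aj\}.\tag{8}$$

(a) If the size condition holds, apply (8) for $j\le(\epsilon/A)\log n$. Both this part of (3) and the remaining tail are polynomially small.

If the condition fails, then along a subsequence there are $\epsilon_n\to0$ such that fewer than $n^{\epsilon_n}$ sizes exceed $\epsilon_n\log n$. Fix $\eta>0$, and take $k=\lceil\eta\log n\rceil$ and $\alpha=n^{-\eta}$. The sum in Lemma A.3, including the factor $\alpha^2$, is at most
$$n^{\epsilon_n-2\eta}+n(C\epsilon_n/\eta)^{k}\to0.$$
Lemmas A.4 and A.5 give $R_n\ge n^{-C\eta}$ along the subsequence, with $C$ independent of $\eta$. So no polynomial rate holds.

(b) Use the hypothesis with $\epsilon=\gamma/(2A)$. Then (8) gives $N_j\ge C^{-1}ne^{-\gamma j}$ for $j\le A^{-1}\log^2n$, and (3) is $O(n^{-1/2})$.

For the lower bound, let $\theta=0$ and let $y\in\{-1,1\}$ have mean $\pm n^{-1/2}/8$. Even noiseless reservoirs are within $1/2$ in total variation under these two laws. The two launch regrets of any rule sum to at least $n^{-1/2}/8$. ∎

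### A.4 Proof of Theorem 3.2

By (F3) and (7), only the upper bound remains. It rests on the following deterministic estimate.

**Lemma A.6.** *Let $d=1$, take the launch objective, and let $0<r<\Gamma$. For all large $k$ and all laws $F,F'$ on $\mathcal S$,*
$$\Big|\int w_F\,d(F'-F)\Big|\le e^{-rk}+e^{Ck}\Delta_k,\qquad\Delta_k=\max_{j\le k}\max_{P\in\mathcal P_j}\Big|\int P\,d(F'-F)\Big|.$$

*Proof.* Since $r$ can be increased slightly, it suffices to prove the bound with $e^{-rk+O(\epsilon k)}$ in place of $e^{-rk}$, for each small $\epsilon>0$. Constants implicit in $O(\cdot)$ do not depend on $\epsilon$.

Let $\mathcal E=\{g\le r\}$. In this proof, replace each $\lambda_{\mathfrak p}$ by its minimum with $\max_{\mathcal E}(\operatorname{Im}z)^2/2$. We still have $\Psi_{\mathfrak p}\ge0$ on $\mathcal E$.

*Step 1: posteriors near a two-point problem.* Let $\mathcal C_2$ be the compact set of laws in $\mathcal C$ under which $\theta$ takes at most two values. Each defines a problem $\mathfrak p$, with $y_\pm$ the conditional means of $y$.

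Let $S_B(\pi)$ be the event that the posteriors started from $\pi$ lie in $\mathcal C$ on days $0,\dots,B-1$. For $\pi\in\mathcal C_2$, this requires a random walk to remain in $D_{\mathfrak p}$. The eigenvalue bound under $\mathbb P_{\bar\theta}$, a change of measure and (F1) give
$$\mathbb P_\vartheta(S_B(\pi))\le C_0\exp\big[-B\{\lambda_{\mathfrak p}+(\vartheta-\bar\theta)^2/2\}\big],\qquad|\vartheta|\le M\cosh r.$$
Here $C_0$ does not depend on $B$ or $\pi$. Fix $B$ with $e^{\epsilon B}>\max(3C_0,8/c)$.

Since $\mathcal C$ is closed, Fatou's lemma shows that $\mathbb P_\vartheta(S_B(\pi))$ is upper semicontinuous in $(\pi,\vartheta)$. We can therefore cover $\mathcal C_2$ by open sets $\mathcal U_1,\dots,\mathcal U_J$, with associated problems $\mathfrak p_j$, such that every $\pi\in\mathcal U_j$ satisfies the following. We index the quantities attached to $\mathfrak p_j$ by $j$.

- (i) $\pi$ gives mass at least $c/2$ to each of $\{\theta<\bar\theta_j-\delta_j+\epsilon\}$ and $\{\theta>\bar\theta_j+\delta_j-\epsilon\}$.
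- (ii) $\mathbb P_\vartheta(S_B(\pi))\le\exp[-B\{\lambda_j+(\vartheta-\bar\theta_j)^2/2-\epsilon\}]$ for $|\vartheta|\le M\cosh r$.
- (iii) $\mathbb P_\pi(S_B(\pi))\le\exp[-B\{\lambda_j+\delta_j^2/2-\epsilon\}]$.

To obtain (iii), first choose the neighborhood so that the displayed bound holds with $2C_0$. Then integrate it over $\pi$ and shrink the neighborhood.

*Step 2: other posteriors occur on boundedly many days.* The set $\mathcal C\setminus\bigcup_j\mathcal U_j$ is compact, and each of its elements has at least three support points in $\theta$. Cover it by finitely many open sets of the following form: for some $\eta>0$, three fixed intervals, at least $\eta$ apart, each have mass greater than $\eta$.

Suppose the posteriors $\pi_{s'}$ and $\pi_s$, with $s'<s$, both lie in one such set. The function $\log(d\pi_s/d\pi_{s'})$ is a quadratic in $\theta$ with second derivative $-(s-s')$. It is at least $\log\eta$ somewhere in each outer interval. Hence it is at least $\log\eta+(s-s')\eta^2/2$ on the middle interval, and
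$$1\ge\eta^2e^{(s-s')\eta^2/2}.$$
This bounds $s-s'$. So for every prior and every data path, the posterior lies in $\mathcal C\setminus\bigcup_j\mathcal U_j$ on at most $C$ days.

*Step 3: reduction to a single day.* Put $G=(F+F')/2$, $\mu=(F'-F)/2$ and $\sigma=\sigma_F$, so that $|\mu|\le G$. Let $\nu$ be the first day on which the likelihood under $F'$ exceeds three times the likelihood under $F$. Before day $\nu$, we have $d\mathbb P_G/d\mathbb P_F\le2$, and the $G$-posterior is at least one quarter of the $F$-posterior.

Let $E_t=\{\sigma\ge t,\ \nu\ge t\}$, which depends only on the first $t-1$ days. By Lemma A.1(a), choose $A$, independent of $\epsilon$, so that $\{\sigma>Ak\}$ contributes at most $e^{-rk}$ to $|w_F|$. We claim that
$$\Big|\int y^e\,\mathbb E_\theta[\xi\mathbf 1_{E_t}]\,d\mu\Big|\le\beta_k:=e^{-rk+O(\epsilon k)}+e^{Ck}\Delta_k\tag{9}$$
for all $t\le Ak$, all $e\in\{0,1\}$, and all functions $|\xi|\le1$ of the first $t$ days.

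This claim implies the lemma. On $\{\nu=t\}$, the likelihood integrated against $\mu$ is at least half the likelihood under $G$. So (9) gives $\mathbb P_G(\nu=t\le\sigma)\le2\beta_k$. Now split the payoff over the events
$$\{\sigma=t\le\nu\}\ \ (t\le Ak),\qquad\{\nu<\sigma\le Ak\},\qquad\{\sigma>Ak\}.$$
This gives $|\int w_F\,d\mu|\le Ck^2\beta_k+e^{-rk}$.

*Step 4: classifying paths.* Consider the blocks of $B$ days that start at $B,2B,\dots$ and end by day $t-1$. A block has type $j$ if $j$ is the first index for which its initial $F$-posterior lies in $\mathcal U_j$. Let $t_j$ be the total length of the blocks of type $j$. By Step 2, on $E_t$,
$$t-C\le\sum_jt_j\le t.$$

There are at most $(t+1)^J$ possible vectors $(t_j)$. So it suffices to prove (9) with $E_t$ replaced by a nonempty subevent $E$ on which this vector is fixed.

Divide the survival indicator of each typed block by its bound in (ii) or (iii). The product of these ratios has expectation at most one under $\mathbb P_\vartheta$ or $\mathbb P_F$, respectively. Hence
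$$\mathbb P_\vartheta(E)\le\exp\Big[\epsilon t-\sum_jt_j\{\lambda_j+(\vartheta-\bar\theta_j)^2/2\}\Big],\tag{10}$$
$$\mathbb P_G(E)\le2\exp\Big[\epsilon t-r\sum_jt_j\kappa_j\Big],\qquad\kappa_j:=\frac{\lambda_j+\delta_j^2/2}{r}.\tag{11}$$
If $\sum_jt_j\kappa_j>k$, then (11) proves the claim. Assume from now on that $\sum_jt_j\kappa_j\le k$.

*Step 5: a long experiment forces a gap in the prior.* Fix one path in $E$. Let $\ell_s(\theta)$ be the log-density, with respect to $G$, of the $G$-posterior on day $s$. We regard it as a quadratic on all of $\mathbb R$.

Suppose a block of type $j$ starts on day $s$, and let $s'\le s-B$. By (i), the function $\ell_s-\ell_{s'}$ is at least $\log(c/8)\ge-\epsilon B$ somewhere in each of the two sets in (i). Its second derivative is at most $-B$. Therefore
$$\ell_s(\theta)-\ell_{s'}(\theta)\ge B\{\psi_j(\theta)-(M+1)\epsilon\}\qquad\text{if }|\theta-\bar\theta_j|\le\delta_j-\epsilon.$$
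For all other $\theta$, we have $\psi_j(\theta)\le M\epsilon$.

For each fixed $\theta$, telescope from day $0$ over the blocks to which the display applies. This gives
$$\sum_jt_j\psi_j(\theta)\le\max_{s\le t}\ell_s(\theta)+(M+1)\epsilon t.$$
Since $\int e^{\ell_s}\,dG=1$ for each $s$,
$$\int\exp\Big(\sum_jt_j\psi_j\Big)\,dG\le(t+1)\,e^{(M+1)\epsilon t}.\tag{12}$$

*Step 6: weighted polynomial approximation.* Let $K(z)=\mathbb E_z[\xi\mathbf 1_E]$. By (1), (10) and $\Psi_j\ge0$,
$$|K(z)|\le C\exp\Big\{\epsilon t+\sum_jt_jH_j(z)\Big\},\qquad z\in\mathcal E.\tag{13}$$

We next show that $U_j=H_j+\kappa_jg$ is subharmonic on $\mathbb C$. It is continuous and nonnegative, and it is harmonic off $[-M,M]$. At points of the interval where $\psi_j=0$, it vanishes, so the sub-mean inequality holds.

For the remaining points, note that $\Psi_j\ge r\kappa_j$ on $[-M,M]$ and $\Psi_j\ge0$ on $\{g=r\}$. The minimum principle gives $\Psi_j\ge\kappa_j(r-g)$ on $\mathcal E$. Equivalently,
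$$U_j(z)\ge\tfrac12\{\delta_j^2-\operatorname{Re}(z-\bar\theta_j)^2\}.$$
The right side is harmonic, and equality holds wherever $\psi_j>0$. So the sub-mean inequality holds there too.

Thus, up to an additive constant, $U_j(z)=\int\log|z-x|\,dm_j(x)$ for a positive measure $m_j$ of mass $\kappa_j$ on $[-M,M]$. The same holds for $U_0=g$, with $\kappa_0=1$. Put $t_0'=k-\sum_{j\ge1}t_j\kappa_j\ge0$, and $t_j'=t_j$ for $j\ge1$.

Place $\lfloor t_j'\kappa_j\rfloor$ zeros at equally spaced quantiles of $m_j$. The normalized counting measures converge weakly as $t_j'\to\infty$. Their potentials therefore converge uniformly on $\{g=r\}$. On $[-M,M]$, the corresponding uniform upper bound holds because the kernel is upper semicontinuous and $U_j$ is continuous. After scaling, we obtain polynomials $q_j$ with
$$\log|q_j|\le t_j'(U_j+\epsilon)+C\ \text{ on }[-M,M],\qquad\log|q_j|\ge t_j'(U_j-\epsilon)-C\ \text{ on }\{g=r\}.$$

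The product $q=\prod_{j=0}^Jq_j$ has degree at most $k$, and $\sum_{j\ge0}t_j'U_j=\sum_{j\ge1}t_jH_j+kg$. Let $p$ interpolate $K$ at the zeros of $q$, counted with multiplicity. Hermite's formula states that
$$K(\theta)-p(\theta)=\frac1{2\pi\mathrm i}\oint_{g=r}\frac{q(\theta)K(z)}{q(z)(z-\theta)}\,dz.$$
Together with (13), it yields
$$|K(\theta)-p(\theta)|\le\exp\Big\{\sum_jt_j\psi_j(\theta)-rk+O(\epsilon k)\Big\},\qquad\theta\in[-M,M].$$

By (12) and $|\mu|\le G$, we get $\int|K-p|\,d|\mu|\le e^{-rk+O(\epsilon k)}$. Also, $p$ has degree less than $k$ and is bounded by $e^{Ck}$ on $[-M,M]$. Expanding it in Chebyshev polynomials gives $|\int y^ep\,d\mu|\le e^{Ck}\Delta_k$. This proves (9). ∎

**Proof of Theorem 3.2.** Fix $0<r<\Gamma$ and $\epsilon\in(0,1)$, and take $k=\lfloor(1-\epsilon)k_n\rfloor$. For large $n$, Lemma A.2 gives $N_j\ge n^{\epsilon/2}$ for all $j\le k$. Hence $\mathbb E\Delta_k\le n^{-\epsilon/5}$ for the pair $(F,\hat F)$.

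Apply Lemma A.6 to both terms of (2). Uniformly in $F$, the regret of RS is at most
$$2e^{-rk}+2e^{Ck}n^{-\epsilon/5}.$$
Since $k=o(\log n)$, the second term is negligible relative to the first. Letting $r\uparrow\Gamma$ and $\epsilon\downarrow0$ gives an upper bound that matches (7). ∎
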